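\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\def\dref#1{(\ref{#1})}
\def\NN{{\cal N}} \def\SS{{\cal S}} \def\QQ{{\cal Q}} \def\GG{{\cal G}}
\def\XX{{\cal X}} \def\YY{{\cal Y}} \def\EE{\mathbb{E}}

\begin{document}
\title{Compress-and-Forward Without the Block-Markov Loss in the Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compress-and-forward theorem of (Xie, 2009) is strengthened to an error exponent that is not divided by the number of coding blocks. For discrete memoryless channels with any number of relays, a code that does not depend on the channel attains a single-letter exponent of order at least $\delta^2$ at a small distance $\delta$ below the noisy network coding rate. The rate itself is not increased. We also prove a sphere-packing bound in which the cut moves during the transmission. The two bounds are compared on linear finite-field networks in which the destination knows the state and the relays' noises are linear functions of the destination's noise. If some minimum cut has cutoff rate below capacity, they determine the reliability function on an interval of rates ending at capacity.
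\end{abstract}

\section{Introduction}

In the relay channel of \cite{van71}, a third node listens to a transmission and sends a signal of its own to assist the destination. One of the strategies of \cite{covelg79}, {\it compress-and-forward}, has the relay describe its observation $Y_1$ by an approximation $\hat Y_1$ and convey the description through its input $X_1$. Xie \cite{xie09} let the destination look for the source codeword $X$ without first recovering $\hat Y_1$. With $Y$ the destination's observation, he obtained every rate below
\begin{equation}
\label{xie}
R^*=I(X;\hat Y_1,Y|X_1)-\max\{0,I(Y_1;\hat Y_1|X_1,Y)-I(X_1;Y)\},
\end{equation}
and pointed out that the relay can then choose its compression in ignorance of the channel to the destination.

Much is now known about this rate. After optimization it equals the original rate of \cite{covelg79}; see \cite{emz06,wuxie13}. For several relays, the rates of \cite{xie09} have been superseded by the noisy network coding rate \cite{nnc11}, which backward decoding also attains \cite{wuxie13}.

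Less is known about how fast the error probability decays. The best general result for compress-and-forward that we know of is due to Tan \cite{tan15}, who treats one relay, and who also gives a partial decode-and-forward exponent and an upper bound of Haroutunian type. As in \cite{covelg79,xie09}, the message is split into $B-1$ pieces that are sent over $B$ blocks. The resulting exponent has the form
\begin{equation}
\label{old}
\frac1B\,G\Big(\frac{BR}{B-1}\Big),
\end{equation}
where $G$ is an exponent for one block and vanishes at $R^*$. At $R=R^*-\delta$ one needs $B>R^*/\delta$, so a one-block exponent of order $\delta^2$ yields only $\delta^3$. Exact exponents are known in other regimes, such as Poisson packet networks \cite{lun08} and certain networks carrying a bounded number of bits \cite{ling23}.

We show that compress-and-forward need not pay the two factors involving $B$ in \dref{old}. All alphabets are finite, and the results are as follows.
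\begin{enumerate}
\item For any number of relays, a single sequence of codes attains an explicit exponent on every memoryless channel. For small $\delta$, the exponent is of order at least $\delta^2$ at distance $\delta$ below the noisy network coding rate, which is \dref{xie} for one relay. No node, not even the destination, needs to know the channel (Theorems \ref{th1} and \ref{th2}).
\item On every such channel, the reliability function is bounded above by any convex combination of the sphere-packing curves of two {\it nested} cuts (Theorem \ref{th3}). This can be strictly below the sphere-packing exponent of every fixed cut.
\item For the linear networks of Section IV, the bounds coincide between an explicit critical rate and capacity, provided that some minimum cut has cutoff rate below capacity (Theorem \ref{th4}). On some of these networks the reliability function is of order $\delta^2$, while every scheme that sends each piece of the message in its own block is limited to order $\delta^3$.
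\end{enumerate}
The improvement is in reliability and universality. We do not obtain rates above those of noisy network coding.

Several ingredients are borrowed. Sending the whole message in every block and decoding at the end comes from \cite{adt11,nnc11}, and cuts of a network unfolded in time appear in \cite{adt11}. The decoder is a variant of minimum-entropy decoding \cite{ck11}, and compression type by type is used in \cite{kelly12,tan15}. The converse adapts Augustin's sub-block method for channels with feedback, as developed in \cite{nak19}.

\section{The Single Relay Case}

A single-relay channel consists of finite alphabets $\XX,\XX_1,\YY,\YY_1$ and a memoryless transition law $W(y,y_1|x,x_1)$. The relay's input at time $t$ is a function of its observations before time $t$. A code of length $T$ and rate $R>0$ has $\lceil e^{TR}\rceil$ equiprobable messages; logarithms are natural. A sequence of codes {\it attains the exponent} $E$ if its average error probability is at most $e^{-TE+o(T)}$. The {\it reliability function} $E(R)$ is the supremum of the attainable exponents.

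Fix $p(x)p(x_1)p(\hat y_1|y_1,x_1)$, and let $P$ be the joint law of $(X,X_1,Y,Y_1,\hat Y_1)$ that it induces together with $W$. Let $\QQ$ be the set of all joint laws $Q$ of these variables such that
$$
Q(x)=p(x),\quad Q(x_1)=p(x_1),\quad Q(x_1,y_1,\hat y_1)=Q(x_1,y_1)\,p(\hat y_1|y_1,x_1).
$$
For $Q\in\QQ$ put
$$
J(Q)=I_Q(X;X_1,\hat Y_1,Y)-\max\{0,\,H_Q(\hat Y_1|X_1,Y)-H_Q(\hat Y_1|X_1,Y_1)-I_Q(X_1;Y)\}.
$$
In particular, $J(P)$ is the rate $R^*$ of \dref{xie}.

\begin{theorem}
\label{th1}
For every $R>0$ and every $p(x)p(x_1)p(\hat y_1|y_1,x_1)$, there is a sequence of codes, not depending on $W$, that attains on every single-relay channel $W$ the exponent
\begin{equation}
\label{single}
E_r(R)=\max_{0\le\rho\le1}\ \min_{Q\in\QQ}\ \big[D(Q\|P)+\rho\,(J(Q)-R)\big].
\end{equation}
If $\delta=R^*-R>0$, then $E_r(R)\ge\min\{c\delta^2,\delta/2\}$, where $c>0$ depends only on $P$. If moreover
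\begin{equation}
\label{dec1}
I(X_1;Y|X)>I(Y_1;\hat Y_1|X,X_1,Y),
\end{equation}
then for every $\theta>0$ the compressions formed during the first $(1-\theta)T$ channel uses are also recovered, with exponentially small error probability.
\end{theorem}

Condition \dref{dec1} is the one found in \cite{wuxie13}. It is implied by the condition of \cite{xie09}, because $I(X_1;Y|X)\ge I(X_1;Y)$.

The scheme differs from that of \cite{xie09} in three ways: i) every block carries the whole message; ii) the relay does no binning, and its codeword is indexed by {\it all} of its earlier compressions; iii) the destination minimizes one empirical entropy, summed over all the blocks. A bad block can thus be offset by the others, and a hypothesis that is once wrong about the relay is tested on fresh codewords from then on. We give the proof directly for multiple relays.

\section{Extension to Multiple Relays}

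Compress-and-forward rates for several relays were derived in \cite{kgg05,xie09,nnc11,wuxie13}. The channel is now $W(y,y_\NN|x_0,x_\NN)$, where $\NN=\{1,\ldots,n\}$ is the set of relays, each strictly causal, and the source is node $0$, with input $X_0=X$. No restriction is placed on the topology. Complements are taken in $\{0\}\cup\NN$, and a set $\SS\subseteq\{0\}\cup\NN$ is called a {\it cut} if $0\in\SS$.

Fix a distribution
\begin{equation}
\label{design}
\prod_{i=0}^n p(x_i)\prod_{i=1}^n p(\hat y_i|y_i,x_i),
\end{equation}
and let $P$ be its product with $W$. Let $\QQ$ consist of the joint laws $Q$ under which each $X_i$ has law $p(x_i)$, and each $\hat Y_i$ has conditional law $p(\hat y_i|y_i,x_i)$ given $(X_i,Y_i)$. Write
$$
U_0=X_0,\quad h_0(Q)=H_Q(X_0),\qquad U_i=(X_i,\hat Y_i),\quad h_i(Q)=H_Q(X_i)+H_Q(\hat Y_i|X_i,Y_i)
$$
for $i\in\NN$. For any $\SS\subseteq\{0\}\cup\NN$, define
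\begin{align}
f_Q(\SS)&=\sum_{i\in\SS}h_i(Q)-H_Q(U_\SS|U_{\SS^c},Y),\label{f}\\
E_0(\rho,\SS)&=\min_{Q\in\QQ}\big[D(Q\|P)+\rho f_Q(\SS)\big].\label{E0}
\end{align}
For a cut $\SS=\{0\}\cup A$ with $A\subseteq\NN$, the chain rule gives
\begin{equation}
\label{nnc}
\begin{split}
f_P(\SS)={}&I(X;\hat Y_\NN,Y|X_\NN)-H(\hat Y_A|\hat Y_{\SS^c},Y,X_\NN)\\
&+\sum_{i\in A}H(\hat Y_i|Y_i,X_i)+I(X_A;\hat Y_{\SS^c},Y|X_{\SS^c}).
\end{split}
\end{equation}
The minimum of \dref{nnc} over the cuts, again denoted by $R^*$, is the noisy network coding rate of \dref{design}. The last term is at least $I(X_A;Y|X_{\SS^c})$, so $R^*$ is at least as large as both multiple-relay rates of \cite{xie09}.

\begin{theorem}
\label{th2}
For every $R>0$ and every distribution \dref{design}, there is a sequence of codes, not depending on $W$, that attains on every multiple-relay channel $W$ the exponent
\begin{equation}
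\label{Er}
E_r(R)=\min_{\SS\subseteq\SS'}\ \max_{0\le\rho\le1}\ \big[\min\{E_0(\rho,\SS),E_0(\rho,\SS')\}-\rho R\big],
\end{equation}
where $\SS$ and $\SS'$ are cuts, possibly equal. If $\delta=R^*-R>0$, then
\begin{equation}
\label{quad}
E_r(R)\ge\min\{c\delta^2,\delta/2\},
\end{equation}
where $c>0$ depends only on $P$. If moreover $f_P(\SS)>0$ for every nonempty $\SS\subseteq\NN$, then for every $\theta>0$ all compressions formed during the first $(1-\theta)T$ channel uses are also recovered, with exponentially small error probability.
\end{theorem}

For $n=1$ the two cuts are nested, $J(Q)=\min\{f_Q(\{0\}),f_Q(\{0,1\})\}$, and $f_P(\{1\})>0$ is \dref{dec1}. Hence Theorem \ref{th1} is a special case.

\begin{IEEEproof}
Use $B$ blocks of length $m$, with $B=m=\lfloor\sqrt T\rfloor$, and ignore the remaining $O(\sqrt T)$ channel uses. We write $a\lesssim b$ if $a\le(m+1)^Kb$ for a constant $K$ depending only on the alphabets. A product of $B$ such polynomial factors is $e^{o(T)}$. Empirical entropies are denoted by $\hat H$, and we use the standard estimates for type classes \cite[Ch.~2]{ck11}.

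{\it Codebook.} Choose types $p_i^{(m)}$ converging to $p(x_i)$. For each joint type $\tau$ on $\XX_i\times\YY_i$ with first marginal $p_i^{(m)}$, obtain by rounding a joint type $\tau^+$ of $(X_i,Y_i,\hat Y_i)$ that has marginal $\tau$ and is within $O(1/m)$ of $\tau(x_i,y_i)p(\hat y_i|y_i,x_i)$.

Suppose that $({\bf x}_i,{\bf y}_i)$ has type $\tau$, and that $\hat{\bf y}_i$ is uniform among the sequences whose joint type with ${\bf x}_i$ agrees with $\tau^+$. Let $\pi(\tau)$ be the probability that the triple has type $\tau^+$, and set
\begin{equation}
\label{L}
L(\tau)=\lceil m^3/\pi(\tau)\rceil\lesssim e^{mI_{\tau^+}(Y_i;\hat Y_i|X_i)}=e^{m[H_{\tau^+}(U_i)-h_i(\tau^+)]}.
\end{equation}
A {\it description} is a pair $(\tau,l)$ with $1\le l\le L(\tau)$.

The codebook consists of mutually independent {\it pages}. The source has a page for each block and each message, holding a codeword uniform on the type class of $p_0^{(m)}$. Relay $i$ has a page for each block $b$ and each sequence of $b-1$ descriptions. This page holds a codeword ${\bf x}_i$, uniform on the type class of $p_i^{(m)}$, and a sequence $\hat{\bf y}_i(\tau,l)$ for each description. These sequences are drawn as in the preceding paragraph, independently given ${\bf x}_i$.

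{\it Encoding.} In block $b$, the source sends the codeword on the page of its message. Relay $i$ opens the page indexed by its $b-1$ earlier descriptions and sends the codeword ${\bf x}_i$ found there. After the block, it computes the type $\tau$ of $({\bf x}_i,{\bf y}_i)$ and takes the first $l$ for which $({\bf x}_i,{\bf y}_i,\hat{\bf y}_i(\tau,l))$ has type $\tau^+$. Its new description is $(\tau,l)$. If there is no such $l$, it takes $l=1$ and we say that covering fails. The probability that covering ever fails is at most $nBe^{-m^3}$, which is superexponentially small in $T$.

{\it Decoding.} A {\it candidate} is a message together with a description for each relay and each block. Through the codebook, it determines sequences $\tilde{\bf u}(b)=(\tilde{\bf u}_0(b),\ldots,\tilde{\bf u}_n(b))$. It also determines the numbers $\tilde h_0(b)=H(p_0^{(m)})$ and $\tilde h_i(b)=h_i(\tau^+)$, where $\tau$ is the type it assigns to relay $i$ in block $b$. The destination chooses a candidate minimizing $\sum_b\tilde\phi_b$, where
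$$
\tilde\phi_b=\hat H(\tilde{\bf u}(b)|{\bf y}(b))-\sum_{i=0}^n\tilde h_i(b).
$$
Nothing so far depends on $W$. Symbols without a tilde will refer to the true candidate.

{\it Patterns.} Condition on the message, the pages actually opened and all channel outputs, and suppose that covering has not failed. Each page was selected on the basis of the message, earlier pages and earlier outputs. The unopened pages therefore remain independent, with their original laws. Let $Q_b$ be the joint type of all inputs, outputs and compressions in block $b$.

For a candidate and $1\le b\le B+1$, let $\SS_b$ contain node $0$ if the message is wrong, and relay $i$ if one of its first $b-1$ descriptions is wrong. Then
$$
\SS_1\subseteq\SS_2\subseteq\cdots\subseteq\SS_{B+1},
$$
and in block $b$ the candidate uses unopened pages exactly at the nodes of $\SS_b$. Call this sequence of sets the {\it pattern} of the candidate. There are at most $2(B+1)^n$ patterns. Call block $b$ {\it regular} if $\SS_{b+1}=\SS_b$. All but at most $n$ blocks are regular.

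Fix a pattern and a message. The number of corresponding candidates that do at least as well as the true one is at most
\begin{equation}
\label{sum}
\sum_{\rm candidates}\ \prod_{b=1}^Be^{m(\phi_b-\tilde\phi_b)}.
\end{equation}
For a given candidate the $B$ factors involve different pages, so they are conditionally independent.

Consider a regular block with $\SS_b=\SS$, and drop the index $b$ from the sequences. Outside $\SS$, the candidate has the true sequences and the true descriptions. For fixed descriptions inside $\SS$, the sequences $\tilde{\bf u}_i$, $i\in\SS$, are independent, and each is uniform on a type class. Denote the entropy of that type by $\tilde H_i$. Each conditional type contributes at most $1$ to the sum
$\sum_{{\bf v}}\exp\{-m\hat H({\bf v}|{\bf u}_{\SS^c},{\bf y})\}$, where ${\bf v}$ ranges over the values of $\tilde{\bf u}_\SS$. Thus
$$
\EE\, e^{-m\hat H(\tilde{\bf u}_\SS|{\bf u}_{\SS^c},{\bf y})}\lesssim\prod_{i\in\SS}e^{-m\tilde H_i}.
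$$
By the chain rule,
$$
\phi_b-\tilde\phi_b=-f_{Q_b}(\SS)-\hat H(\tilde{\bf u}_\SS|{\bf u}_{\SS^c},{\bf y})+\sum_{i\in\SS}\tilde h_i,
$$
and therefore
$$
\EE\, e^{m(\phi_b-\tilde\phi_b)}\lesssim e^{-mf_{Q_b}(\SS)}\prod_{i\in\SS}e^{-m(\tilde H_i-\tilde h_i)}.
$$
The factor for $i=0$, if present, equals $1$. For a relay, \dref{L} shows that the sum of its factor over all descriptions is $\lesssim1$. Summing over the descriptions of this block thus gives $\lesssim e^{-mf_{Q_b}(\SS_b)}$, whatever the earlier descriptions were.

In a block that is not regular, there are $e^{O(m)}$ choices of descriptions, and $\phi_b,\tilde\phi_b,f_{Q_b}$ are bounded. The same bound then holds with an extra factor $e^{O(m)}$. Altogether, the conditional mean of \dref{sum} is at most
\begin{equation}
\label{count}
\exp\Big\{-m\sum_{b=1}^Bf_{Q_b}(\SS_b)+o(T)\Big\}.
\end{equation}

{\it Averaging over the transmission.} Each block opens fresh pages, and a successful compression is uniform on its conditional type class given $({\bf x}_i,{\bf y}_i)$. So, given the earlier blocks, the probability that covering succeeds in block $b$ and $Q_b=Q$ is $\lesssim e^{-m\Gamma(Q)}$, where
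$$
\Gamma(Q)=\sum_{i=0}^nh_i(Q)-H(Q)-\EE_Q\ln W(Y,Y_\NN|X_0,X_\NN).
$$
The function $\Gamma$ is lower semicontinuous and equals $D(Q\|P)$ on $\QQ$. Also, $f_Q$ is continuous in $Q$, and as $m\to\infty$ every limit point of the possible types lies in $\QQ$. By compactness, for fixed $\rho$ and $\SS$,
\begin{equation}
\label{mgf}
\EE\big[e^{-\rho mf_{Q_b}(\SS)}\,1\{\mbox{covering succeeds in block }b\}\,\big|\,\mbox{earlier blocks}\big]\le e^{-m[E_0(\rho,\SS)-o(1)]}.
\end{equation}

Take a pattern with a wrong message, so that its sets are cuts. Sum \dref{count} over the wrong messages, use $\min\{1,a\}\le a^\rho$, and apply \dref{mgf} block by block. For each fixed $\rho\in[0,1]$, the probability that covering succeeds and this pattern causes an error is at most
\begin{equation}
\label{pattern}
\exp\Big\{\rho TR-m\sum_{b=1}^BE_0(\rho,\SS_b)+o(T)\Big\}.
\end{equation}

By \dref{E0}, $E_0(\cdot,\SS)$ is concave and continuous. Hence the set
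$$
\{\rho\in[0,1]:E_0(\rho,\SS)-\rho R\ge E_r(R)\}
$$
is a closed interval. By \dref{Er}, the intervals of any two nested cuts meet. The cuts in a pattern form a chain, so their intervals have a common point $\rho$. We fix one such point for each of the finitely many chains. Then \dref{pattern} is at most $e^{-TE_r(R)+o(T)}$, and summing over the patterns proves \dref{Er} for the random codebook.

{\it The quadratic bound.} On the support of $P$, let
$$
\imath_\SS=\ln\frac{P(U_\SS|U_{\SS^c},Y)}{\prod_{i\in\SS}p(X_i)\prod_{i\in\SS\cap\NN}p(\hat Y_i|Y_i,X_i)}.
$$
Choose $\Delta>0$ such that each $\imath_\SS$ takes its values in an interval of length $\Delta$. For $Q\in\QQ$ with $D(Q\|P)<\infty$, nonnegativity of divergence gives $f_Q(\SS)\ge\EE_Q\imath_\SS$, with equality at $Q=P$. The Gibbs variational inequality and Hoeffding's lemma yield
\begin{equation}
\label{hoeff}
E_0(\rho,\SS)\ge-\ln\EE_Pe^{-\rho\imath_\SS}\ge\rho f_P(\SS)-\rho^2\Delta^2/8.
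\end{equation}
Taking $\rho=\min\{1,4\delta/\Delta^2\}$ proves \dref{quad} with $c=2/\Delta^2$.

{\it Recovering the compressions.} It remains to consider candidates with the right message and a wrong description in the first $(1-\theta)T$ channel uses. Their patterns have $\SS_b\subseteq\NN$, with $\SS_b\ne\emptyset$ in at least $\theta B-O(1)$ blocks. For them, \dref{pattern} holds without the term $\rho TR$. We have $E_0(\rho,\emptyset)=0$. By \dref{hoeff} and the hypothesis, a small $\rho>0$ makes $E_0(\rho,\SS)>0$ for all nonempty $\SS\subseteq\NN$. These patterns therefore have exponentially small total probability.

{\it One code for all channels.} For a fixed codebook, the message and the sequence of all outputs determine all inputs. Let $K_t$ count the pairs (message, output sequence) that lead to an error and have joint input--output type $t$. The error probability is $\sum_tK_t\,a_t(W)$, where $K_t$ does not depend on $W$ and $a_t(W)\ge0$ does not depend on the codebook. The same holds for each of the $B$ events ``some description in the first $b$ blocks is decoded wrongly''.

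There are only polynomially many counts in all. By Markov's inequality and the union bound, some codebook has every count at most a polynomial in $T$ times its mean. This codebook satisfies the bounds above for every $W$.
\end{IEEEproof}

\section{Limits to Further Improvement}

The pair of nested cuts in \dref{Er} arose from the memory of the relays. We now show that such pairs limit every code, whether or not it uses compress-and-forward.

For a cut $\SS$, let $W_\SS(o|x_\SS,x_{\SS^c})$ be the law of $O=(Y,Y_{\SS^c})$ given all the inputs. Define Gallager's function and the sphere-packing exponent of the cut by
\begin{align}
F(\rho,\SS)&=\max_{x_{\SS^c}}\ \max_{p(x_\SS)}\ -\ln\sum_o\Big(\sum_{x_\SS}p(x_\SS)W_\SS(o|x_\SS,x_{\SS^c})^{\frac1{1+\rho}}\Big)^{1+\rho},\label{F}\\
e_\SS(r)&=\sup_{\rho\ge0}\,[F(\rho,\SS)-\rho r].\nonumber
\end{align}

\begin{theorem}
\label{th3}
Consider any multiple-relay channel and cuts $\SS\subseteq\SS'$. Let $\lambda\in[0,1]$, and let $r,r'$ be such that $e_\SS(r)$ and $e_{\SS'}(r')$ are finite. Then, for every $R>\lambda r+(1-\lambda)r'$,
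\begin{equation}
\label{sp}
E(R)\le\lambda e_\SS(r)+(1-\lambda)e_{\SS'}(r').
\end{equation}
\end{theorem}

\begin{IEEEproof}
Write $\bar r=\lambda r+(1-\lambda)r'$, write $\bar e$ for the right side of \dref{sp}, and let $x$ denote the vector of all inputs.

{\it One channel use.} Fix $\rho>0$ and $x_{\SS^c}$. Let $\alpha(o)$ be the inner sum in \dref{F} for a maximizing $p(x_\SS)$. The optimality condition \cite[Theorem 5.6.5]{gal68} states that
$$
\sum_oW_\SS(o|x)^{\frac1{1+\rho}}\alpha(o)^\rho\ge\sum_o\alpha(o)^{1+\rho}\quad\mbox{for every }x_\SS.
$$
Define laws $q(o|x_{\SS^c})\propto\alpha(o)^{1+\rho}$ and $v(o|x)\propto W_\SS(o|x)^{\frac1{1+\rho}}q(o|x_{\SS^c})^{\frac\rho{1+\rho}}$. Then, for every $x$,
\begin{equation}
\label{tilt}
D(v\|W_\SS)+\rho D(v\|q)=-(1+\rho)\ln\sum_oW_\SS^{\frac1{1+\rho}}q^{\frac\rho{1+\rho}}\le F(\rho,\SS).
\end{equation}

{\it Sub-blocks.} Take a code with $M\ge e^{TR}$ messages. We may assume that it is deterministic. Fix $\ell$, and pad the code to $k=\lceil T/\ell\rceil$ sub-blocks of length $\ell$. Assign $(\SS,r)$ to the first $\lfloor\lambda k\rfloor$ sub-blocks and $(\SS',r')$ to the rest. Let $\bar O_j$ be all the outputs in sub-block $j$, and let $O_j$ be those of the destination and of the relays outside the assigned cut. We call the $O_j$ the {\it observed} outputs.

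Since $\SS\subseteq\SS'$, a relay outside the current cut has been outside the cut at all earlier times. Its input is therefore a function of the earlier observed outputs. We describe the next step for a sub-block assigned to $(\SS,r)$; the other case is identical.

Given $O_1,\ldots,O_{j-1}$, any conditional law $q(o|x_{\SS^c})$ defines a law $\prod_tq(o_t|x_{\SS^c,t})$ for $O_j$. Let $\Lambda_j$ be the uniform mixture of these laws over all conditional types $q$ of length $\ell$, taking $q$ uniform at values of $x_{\SS^c}$ that do not occur. The likelihood of a sequence is maximized by its own conditional type. Hence
\begin{equation}
\label{mix}
\Lambda_j(o_1,\ldots,o_\ell)\ge e^{-\eta}\prod_tq(o_t|x_{\SS^c,t})\quad\mbox{for every }q,
\end{equation}
with $\eta=O(\ln(\ell+1))$. The kernel $\Lambda_j$ does not depend on the message.

Now fix the message and $\bar O_1,\ldots,\bar O_{j-1}$, and let $P_j$ be the conditional law of $\bar O_j$. For a law $V\ll P_j$, denote by $V^O$ its marginal on $O_j$. One such $V$ is obtained by running the code over the channel that draws $o$ from $v(o|x)$ and draws the remaining outputs from their true conditional law given $(o,x)$. For this $V$, the chain rule, convexity of divergence and \dref{mix} give
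$$
D(V\|P_j)=\sum_t\EE_VD(v\|W_\SS),\qquad D(V^O\|\Lambda_j)\le\eta+\sum_t\EE_VD(v\|q),
$$
where the $t$-th terms are evaluated at the inputs of time $t$. By \dref{tilt}, for every $\rho>0$,
$$
\min_{V\ll P_j}\Big[D(V\|P_j)+\rho\big(D(V^O\|\Lambda_j)-\eta-\ell r\big)\Big]\le\ell e_\SS(r).
$$
The bracket is affine in $\rho$, and it is continuous and convex in $V$ on a compact convex set. By the minimax theorem, a single $V_j$ satisfies the inequality for all $\rho>0$. Letting $\rho\to0$ and $\rho\to\infty$, we obtain
\begin{equation}
\label{two}
D(V_j\|P_j)\le\ell e_\SS(r),\qquad D(V_j^O\|\Lambda_j)\le\ell r+\eta.
\end{equation}

{\it Change of measure.} Let ${\bf V}$ be the law under which the message is uniform and the sub-blocks are generated by the kernels $V_j$. Put
$$
\xi_j=\ln\frac{V_j(\bar O_j)}{P_j(\bar O_j)},\qquad\zeta_j=\ln\frac{V_j^O(O_j)}{\Lambda_j(O_j)}.
$$
Their conditional means under ${\bf V}$ are bounded by \dref{two}. The nonzero values of $P_j$ and all values of $\Lambda_j$ are bounded below by a positive constant depending only on $\ell$ and $W$. The conditional second moments are therefore bounded uniformly in $j$ and $T$. By Chebyshev's inequality for martingales, for every $\epsilon>0$ the event
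$$
\GG=\Big\{\sum_j\xi_j\le T(\bar e+\epsilon),\ \ \sum_j\zeta_j\le T(\bar r+\eta/\ell+\epsilon)\Big\}
$$
has ${\bf V}$-probability tending to $1$.

Replace each $V_j^O$ by $\Lambda_j$, keeping the conditional law of $\bar O_j$ given $O_j$ (chosen arbitrarily where it is undefined). Under the resulting law the observed outputs are independent of the message, so decoding is correct with probability at most $1/M$. The likelihood ratio of ${\bf V}$ to this law is $\exp\sum_j\zeta_j$. Consequently,
$$
{\bf V}(\GG\cap\{\mbox{correct}\})\le e^{T(\bar r+\eta/\ell+\epsilon-R)},
$$
which tends to $0$ if $\ell$ is large and $\epsilon$ is small. For large $T$, then, ${\bf V}(\GG\cap\{\mbox{error}\})\ge1/2$. By the first inequality defining $\GG$, the true error probability is at least $\frac12e^{-T(\bar e+\epsilon)}$. Let $\epsilon\to0$.
\end{IEEEproof}

We next give a class on which the two bounds meet. Call the channel a {\it linear network} if the inputs are vectors over a finite field and, with $x$ the stacked inputs,
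\begin{equation}
\label{linear}
Y=(G,\ A_Gx+Z),\qquad Y_i=(g_i(G),\ A_{i,G}\,x+N_{i,G}Z),\quad i\in\NN.
\end{equation}
Here the finite-valued state $G$ and the noise vector $Z$ have an arbitrary joint law and are drawn afresh at each time. The functions $g_i$ and the matrices $A_G,A_{i,G},N_{i,G}$ are arbitrary. The class allows broadcast, interference and cycles. It contains the linear deterministic networks of \cite{adt11}, the erasure networks of \cite{dana06} with erasures known at the destination, and additive instances of the deterministic relay channels of \cite{kim08}.

In a linear network, translating the inputs only relabels the outputs of each cut. The sum in \dref{F} is convex in $p(x_\SS)$, so the uniform law is optimal and $x_{\SS^c}$ plays no role. Thus $F(\cdot,\SS)$ is Gallager's function for a fixed input law. It is smooth and concave, it vanishes at $0$, and $F'(0,\SS)$ is the capacity of the cut \cite[Sec.~5.6]{gal68}. The capacity of the network is the cut-set value $C=\min_\SS F'(0,\SS)$, since noisy network coding attains it \cite{nnc11}.

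For cuts $\SS\subseteq\SS'$, put
$$
\varphi_{\SS,\SS'}(\rho)=\min\{F(\rho,\SS),F(\rho,\SS')\},\qquad E_{\SS,\SS'}(R)=\max_{0\le\rho\le1}[\varphi_{\SS,\SS'}(\rho)-\rho R],
$$
and let $d_{\SS,\SS'}$ be the left derivative of $\varphi_{\SS,\SS'}$ at $\rho=1$.

\begin{theorem}
\label{th4}
For a linear network and $0<R<C$,
\begin{equation}
\label{exact}
E(R)=\min_{\SS\subseteq\SS'}E_{\SS,\SS'}(R)
\end{equation}
whenever some minimizing pair satisfies $R>d_{\SS,\SS'}$. The codes of Theorem \ref{th2}, with uniform inputs and $\hat Y_i=Y_i$, attain this exponent.

In particular, suppose that some cut $\SS_0$ has $F'(0,\SS_0)=C$ and cutoff rate $F(1,\SS_0)<C$. Then \dref{exact} holds for all $R_{\rm cr}<R<C$, where $R_{\rm cr}$ is the largest of the numbers $d_{\SS,\SS'}$ that are smaller than $C$.
\end{theorem}

\begin{IEEEproof}
Take uniform inputs and $\hat Y_i=Y_i$, and let $Q\in\QQ$ have $D(Q\|P)<\infty$. By \dref{linear}, each $Y_i$ is a function of $Y$ and the inputs, also under $Q$. Hence, for a cut $\SS$ and any conditional law $\beta$,
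$$
f_Q(\SS)=\sum_{i\in\SS}H_Q(X_i)-H_Q(X_\SS|X_{\SS^c},O)\ge\EE_Q\ln\frac{\beta(X_\SS|X_{\SS^c},O)}{p(X_\SS)}.
$$
Choose $\beta\propto p(x_\SS)W_\SS(o|x)^{1/(1+\rho)}$. The Gibbs variational inequality gives
$$
E_0(\rho,\SS)\ge-\ln\EE_P\Big(\frac{p(X_\SS)}{\beta(X_\SS|X_{\SS^c},O)}\Big)^\rho=F(\rho,\SS).
$$
By Theorem \ref{th2}, the right side of \dref{exact} is therefore attained.

For the converse, take a minimizing pair with $d_{\SS,\SS'}<R$, and let $d_{\SS,\SS'}<R'<R$. The concave function $\varphi_{\SS,\SS'}(\rho)-\rho R'$ has positive slope at $0$, because $R'<C$, and negative slope at $1$. So it has a maximizer $\rho^*\in(0,1)$. Put $r=F'(\rho^*,\SS)$ and $r'=F'(\rho^*,\SS')$. Optimality of $\rho^*$ means that $R'=\lambda r+(1-\lambda)r'$ for some $\lambda\in[0,1]$ that gives positive weight only to cuts attaining $\varphi_{\SS,\SS'}(\rho^*)$.

By concavity, $e_\SS(r)=F(\rho^*,\SS)-\rho^*r$, and likewise for $\SS'$. Theorem \ref{th3} now gives
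$$
E(R)\le\varphi_{\SS,\SS'}(\rho^*)-\rho^*R'=E_{\SS,\SS'}(R').
$$
Letting $R'\uparrow R$ proves \dref{exact}.

For the last statement, note that $d_{\SS_0,\SS_0}\le F(1,\SS_0)<C$, so $R_{\rm cr}$ is well defined. Since $F(\rho,\SS_0)\le\rho C$, with strict inequality at $\rho=1$, we have $E_{\SS_0,\SS_0}(R)<C-R$. A pair with $d_{\SS,\SS'}\ge C$ has $\varphi_{\SS,\SS'}(1)\ge C$, and hence $E_{\SS,\SS'}(R)\ge C-R$. Such a pair cannot be minimizing. Every minimizing pair thus has $d_{\SS,\SS'}\le R_{\rm cr}<R$.
\end{IEEEproof}

{\it The loss in \dref{old} belongs to the schemes.} Consider a linear network in which $\{0\}$ is a minimum cut and $F''(0,\{0\})<0$. For example, let a binary source symbol be erased independently at the relay and at the destination, each with probability in $(0,1)$. Let the destination know both erasures, and give the relay a noiseless binary link to it. With $R=C-\delta$ we have $e_{\{0\}}(R)=O(\delta^2)$, so Theorems \ref{th2} and \ref{th3} give $E(R)=\Theta(\delta^2)$.

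Now take any scheme with a fixed number $B$ of equal blocks, in which the source sends each of $B-1$ equal pieces of the message only in its own block. The compress-and-forward schemes of \cite{covelg79,xie09,tan15} and the backward-decoding scheme of \cite{wuxie13} are of this kind. A receiver that knows the other pieces and all outputs of the first block can simulate the rest of the transmission. The point-to-point sphere-packing bound \cite[Sec.~5.8]{gal68}, applied to the first piece, therefore limits the exponent for small $\delta$ to $B^{-1}e_{\{0\}}(BR/(B-1))$. This is zero unless $B>C/\delta$. Whatever $B$ is chosen, it is at most $(\delta/C)\,e_{\{0\}}(R)=O(\delta^3)$.

{\it A fixed cut is not enough.} Consider the binary single-relay channel
$$
Y=(X\oplus Z,\ X_1\oplus Z'),\qquad Y_1=Z,
$$
where $Z$ and $Z'$ are independent Bernoulli$(0.1)$ variables. Here $F(\rho,\{0\})=\rho\ln2$ and $F(\rho,\{0,1\})=2g(\rho)$, with
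$$
g(\rho)=\rho\ln2-(1+\rho)\ln\big(0.1^{\frac1{1+\rho}}+0.9^{\frac1{1+\rho}}\big).
$$
Since $2g(1)<\ln2<2g'(0)$, the capacity is $\ln2$, and the two functions cross at a unique $\rho^*\in(0,1)$, numerically $\rho^*\approx0.103$. Theorem \ref{th4} determines $E(R)$ for all rates between $2g'(1)\approx0.262$ and capacity. In particular,
$$
E(R)=\rho^*(\ln2-R)\qquad\mbox{for }\ 2g'(\rho^*)\le R<\ln2,
$$
where $2g'(\rho^*)\approx0.652$. This tangent line has the same form as the one for terminated convolutional codes \cite{forney74}. It tends to zero at capacity, whereas the sphere-packing exponents of both fixed cuts stay bounded away from zero.

We have not determined $E(R)$ at low rates. Nor do we know whether \dref{Er} can be tight when the relays must compress noise that the destination cannot reconstruct from the inputs and its own observation.

\end{document}
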